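# Online Non-Convex Learning via Unlabelled Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-convex loss may have several good minimisers, so dynamic regret bounds built on an optimisation oracle depend on which one the oracle returns. We let the oracle return up to $k\ge2$ unlabelled points per round and ask the learner to compete with the best path through them, chosen in hindsight. For 1-Lipschitz losses on any metric space of diameter 1, we obtain regret
$$\mathcal O\Big((1+P)\log k+\sqrt{(1+P)\,\Xi\,\log k}\Big)$$
against every such path of length $P$ and cumulative suboptimality $\Xi$. This bound involves neither the dimension nor the horizon, and it is optimal up to a universal constant. Known results on metrical task systems give a factor $k^2$ for this problem. For deterministic learners, we show that the optimal factor is of order $k$.

## 1 Introduction

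In online learning, a learner picks a point $\hat x_t$ in a set $\mathcal K$ before discovering the loss $\ell_t$. Static regret compares its cumulative loss with that of the best fixed point, which is a weak benchmark when the environment drifts.

**Dynamic regret.** A stronger criterion is the worst-case dynamic regret
$$\operatorname{D-Regret}_T=\sum_{t=1}^T\ell_t(\hat x_t)-\sum_{t=1}^T\inf_{\mathcal K}\ell_t .$$
Following Zinkevich (2003), it is usually bounded through the path length $P_T(\nu)=\sum_{t<T}\operatorname{dist}(\nu_t,\nu_{t+1})$ of a sequence of minimisers. For non-convex losses, Héliou et al. (2020) and Xu and Zhang (2024) use the variation of the losses instead, and their bounds depend on the dimension.

**Tempered optimism.** Haddouche, Wintenberger and Guedj (2023) remove the dimension by using an expert $\nu_t$, returned by a $\xi$-approximate optimisation oracle applied to $\ell_t$. Once tuned, their algorithm OT-OGD has expected dynamic regret $\mathcal O(\sqrt{T(1+P_T(\nu))})+\xi T$. They also note that replaying the last expert gives $\mathcal O(1+P_T(\nu))+\xi T$. Since minimisers need not be unique, they measure the path along the oracle's outputs.

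**Which minimiser should be followed?** Take $\ell_t(x)=\min\{|x|,|x-(-1)^t|\}$. An exact oracle may return $(-1)^t$, which makes both bounds linear in $T$, although $0$ minimises every loss. The usual remedy is to restart the optimiser and collect $k$ candidates. These candidates carry no labels, however. From one round to the next they may drift, split, merge or vanish, and only hindsight reveals a good path through them. We ask what it costs to compete with that path.

**Contributions and outline.** We show that the cost is a factor $\log k$. Section 2 gives the algorithm, its regret bound and a parameter-free extension. It also gives an application to oracles that succeed only with some probability. Section 3 contains the matching lower bound and settles the dependence on $k$ for deterministic learners.

## 2 Online Non-Convex Learning via Unlabelled Experts

**Framework.** Let $(\mathcal K,\operatorname{dist})$ be a metric space of diameter $D\in(0,\infty)$, and let the losses be $G$-Lipschitz. At round $t$, the learner chooses a distribution $p_t$ and draws $\hat x_t\sim p_t$. It then receives a non-empty set $N_t\subseteq\mathcal K$ of at most $k$ experts, together with their losses under $\ell_t$. We set $N_0=\{\nu_0\}$ for an arbitrary point $\nu_0$. We write $\langle p,f\rangle=\int f\,dp$, and $[z]$ for the unit mass at $z$.

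**Definition 2.1.** A *selection* is a sequence $\nu$ with $\nu_t\in N_t$. Its suboptimality, and the regret against it, are
$$\Xi_T(\nu)=\sum_{t=1}^T\Big(\ell_t(\nu_t)-\min_{N_t}\ell_t\Big),\qquad \operatorname{Reg}_T(\nu)=\sum_{t=1}^T\big(\langle p_t,\ell_t\rangle-\ell_t(\nu_t)\big).$$

If $\xi_t=\ell_t(\nu_t)-\inf_{\mathcal K}\ell_t$, then $\Xi_T(\nu)\le\sum_t\xi_t$, and the expected dynamic regret equals $\operatorname{Reg}_T(\nu)+\sum_t\xi_t$.

In algorithms and proofs we rescale so that $G=1$, and we use the observable function
$$F_t(x)=\min_{y\in N_t}\{\ell_t(y)+\operatorname{dist}(x,y)\}-\min_{N_t}\ell_t .$$
It is 1-Lipschitz and takes values in $[0,D]$. It is at least $\ell_t-\min_{N_t}\ell_t$, with equality on $N_t$. Hence
$$\operatorname{Reg}_T(\nu)\le\sum_{t=1}^T\langle p_t,F_t\rangle-\Xi_T(\nu).\tag{1}$$

### 2.1 Organising the experts

Fix an integer $I\ge4$ and set
$$\eta=2^{-I},\qquad L=\log(k+1),\qquad \Lambda=20L/\eta,\qquad \lambda=10\Lambda,\qquad \delta_i=4^{-i}/k .$$

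**The tree.** We use the shortest-path tree familiar from layered graph traversal (Fiat et al., 1998). Its layer $t$ is a copy of $N_t$. At the root, $W(\nu_0)=\Xi(\nu_0)=0$. The parent $x^-$ of $x\in N_t$ is a minimiser of $W(y)+\lambda\operatorname{dist}(y,x)$ over $y\in N_{t-1}$, and
$$m(x)=\operatorname{dist}(x^-,x),\quad \Xi(x)=\Xi(x^-)+F_t(x),\quad W(x)=W(x^-)+\lambda m(x)+F_t(x).$$
By induction, every selection satisfies
$$W(\nu_T)\le\Xi_T(\nu)+\lambda\,(D+P_T(\nu)).\tag{2}$$

Let $\mathcal T_t$ be the union of the paths from the root to $N_t$. We identify each non-root node $e$ with the edge above it, viewed as a segment of length $m(e)$. The resulting path distance $\rho$ dominates $\operatorname{dist}$ on nodes.

We write $e\preceq x$ if $e$ is an edge on the root path of $x$, and $x\wedge y$ for the last common ancestor of $x$ and $y$. The set of edges from an ancestor $z$ down to $x$ is $(z,x]$. For a distribution $q$ on $N_t$, let $q_e=\sum_{x\succeq e}q_x$.

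**The followers.** Branches of the tree grow at very different speeds. To compare them, we send followers $i=0,\dots,I$ down each branch, with speed limits $4^i$. Each layer $t$ will receive a duration $\tau_t\ge0$, and $\tau(e)$ denotes the duration of the layer of $e$. Starting from $b_i(\nu_0)=0$, define the step and the backlog of follower $i$ by
$$s_i(e)=\min\{4^i\tau(e),\ b_i(e^-)+m(e)\},\qquad b_i(e)=b_i(e^-)+m(e)-s_i(e).$$
This is the queueing recursion of Lindley (1952).

The follower's position $X_i(x)$ is the point at distance $b_i(x)$ above $x$ in the tree. We also put $X_{I+1}(x)=x$. By induction, $b_0\ge\dots\ge b_I\ge0$, and for every ancestor $z$ of $x$,
$$\rho\big(X_i(z),X_i(x)\big)=\sum_{e\in(z,x]}s_i(e),\qquad \sum_{e\preceq x}s_i(e)\le\sum_{e\preceq x}m(e).\tag{3}$$

**The potential.** We place shifted entropies on the edges, as in Bubeck et al. (2019, 2022):
$$\psi_i(u)=\frac{20}{2^i\eta}\int_0^u\big(L+\log(1+v/\delta_i)\big)\,dv .$$
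Since $\log(1+4^ik)\le(2i+1)L$, for $u\in[0,1]$ we have
$$2^{-i}\Lambda u\le\psi_i(u)\le 2(i+1)\,2^{-i}\Lambda u .\tag{4}$$

Let $w_i=s_i$ for $i<I$, and $w_I=s_I+m$. With the earlier durations fixed and $\tau_t=\tau$, define
$$E_t(q,\tau)=\sum_{x\in N_t}q_x\Xi(x)+\sum_{e\in\mathcal T_t}\Big(\tau(e)\big(\psi_0(q_e)-\psi_0(1)q_e\big)+\sum_{i=0}^Iw_i(e)\psi_i(q_e)\Big).$$
Here $q$ ranges over distributions on $N_t$, and $0\le\tau\le\bar\tau_t:=\max_{x\in N_t}(b_0(x^-)+m(x))$.

The function $E_t$ is continuous, convex in $q$ and concave in $\tau$. It therefore has a saddle point $(q,\tau_t)$, and this fixes the duration of layer $t$. We call the saddle value $\Phi_t$, with $\Phi_0=0$, and abbreviate $E_t(\cdot)=E_t(\cdot,\tau_t)$.

The sensitivity of $q$ to the next loss is recorded by the following measure on $\mathcal T_t$:
$$\omega=\eta\sum_{x\in N_t}\Big((q_x+\delta_0)[X_0(x)]+\sum_{i\le I:\ b_i(x)>0}2^i(q_x+\delta_i)\big([X_i(x)]+[X_{i+1}(x)]\big)\Big).\tag{5}$$

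**Lemma 2.2.** *The mass of $\omega$ is at most $8\eta$. For every 2-Lipschitz $f\ge0$ on $(\mathcal T_t,\rho)$ and every distribution $r$ on $N_t$,*
$$E_t(r)+\langle r,f\rangle\ge\Phi_t+\langle q-\omega,f\rangle .$$

This is the main technical step, and it is proved in Appendix A.

### 2.2 The Trim algorithm

Lemma 2.2 suggests playing $q-\omega$, but this is only a signed measure. The next subroutine turns it into a distribution.

> **Algorithm 1: Trim$(q,\omega)$**
> 1. Find $\gamma\ge0$ minimising $\sum_{z,x}\gamma(z,x)\rho(z,x)$, subject to $\sum_{x\in N_t}\gamma(z,x)=\omega(z)$ for all $z$ and $\sum_z\gamma(z,x)\le q_x$ for all $x$.
> 2. Set $\tilde p_x=q_x-\sum_z\gamma(z,x)$.
> 3. Return $\tilde p$ divided by its mass.

The program is feasible because $8\eta<1$, and $\tilde p$ has mass at least $1-8\eta$.

**Lemma 2.3.** *For every 1-Lipschitz $F\ge0$ on $(\mathcal T_t,\rho)$, there is a 2-Lipschitz $f$ with $0\le f\le F$ and $\langle q-\omega,f\rangle\ge\langle\tilde p,F\rangle$.*

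*Proof.* Linear programming duality gives multipliers $\pi_x\ge0$ with two properties. First, $\pi_x=0$ whenever $\tilde p_x>0$. Second, $\gamma(z,x)>0$ only if $x$ attains the minimum in
$$\sigma(z)=\min_{y\in N_t}\{\rho(z,y)+\pi_y\}.$$
The function $\sigma$ is non-negative and 1-Lipschitz, and $\sigma(x)\le\pi_x$ on $N_t$.

Take $f=(F-\sigma)_+$. If $\gamma(z,x)>0$, then
$$F(z)-\sigma(z)\le F(x)-\pi_x\le F(x)-\sigma(x),$$
so $f(z)\le f(x)$. Hence $\langle\omega,f\rangle\le\langle q-\tilde p,f\rangle$. Finally, $f=F$ on the support of $\tilde p$. ∎

### 2.3 Follow the Trimmed Tree

> **Algorithm 2: Follow the Trimmed Tree (FTT)**
>
> **Parameters:** $k$ and $\eta=2^{-I}\le1/16$. **Initialisation:** $p_1=[\nu_0]$.
>
> For $t=1,2,\dots$:
> 1. Play $\hat x_t\sim p_t$. Receive $N_t$ and its losses, and attach $N_t$ to the tree.
> 2. Compute a saddle point $(q,\tau_t)$ of $E_t$, and the measure $\omega$ of (5).
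> 3. Set $p_{t+1}=\text{Trim}(q,\omega)$.

**Theorem 2.4.** *For all $G$-Lipschitz losses, all sets of at most $k$ experts, every $T$ and every selection $\nu$, FTT satisfies*
$$\operatorname{Reg}_T(\nu)\le16\eta\,\Xi_T(\nu)+\frac{400}{\eta}\,G\log(k+1)\,\big(D+P_T(\nu)\big).$$

**Role of the path length.** Suppose that each loss attains its minimum at no more than $k$ points, and that $N_t$ contains them. Let $P_T^*$ be the length of the shortest path through the sets $\operatorname{argmin}\ell_t$. With $\eta=1/16$, the expected dynamic regret is
$$\mathcal O\big(G\log(k+1)(D+P_T^*)\big).$$
This bound depends on no tie-breaking rule. It is constant in the example of Section 1.

**Comparison with literature.** Fixed Share and its variants (Herbster and Warmuth, 1998; Cesa-Bianchi et al., 2012) also depend logarithmically on $k$. They charge every change of label at the full range of the losses. With unlabelled experts, an arbitrarily short path may change label at every round.

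To our knowledge, the best horizon-free guarantees so far come from metrical task systems. There, the algorithm moves to a point $y_t$ after seeing the loss and pays for its movement. Playing $y_{t-1}$ in our game costs at most $F_t(y_t)+\operatorname{dist}(y_{t-1},y_t)$, so those guarantees transfer.

- For moving experts, Bubeck, Coester and Rabani (2022) and Antoniadis et al. (2023) give a factor $\mathcal O(k^2)$ on both $P_T$ and $\Xi_T$.
- For a fixed set of $k$ experts, the algorithm of Coester and Lee (2019), run on rescaled losses, gives a bound shaped like Theorem 2.4 with $\log^2k$ in place of $\log k$.

Both factors are optimal when movement is charged (Bubeck, Coester and Rabani, 2023). Theorem 2.4 improves on both because our learner moves for free, which Trim exploits.

**Time complexity.** A round uses $k$ loss values and $k^2$ distances. Chains of single-child nodes can be contracted by adding their edge data, which leaves at most $2k$ nodes. Each round then requires one convex-concave problem in $k+1$ variables and one transport problem with at most $k(I+2)$ sources. Neither size grows with $t$. We assume that both are solved exactly.

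*Proof of Theorem 2.4.* Let $q'$ be a distribution on $N_{t+1}$, and let $r$ be its image under $x\mapsto x^-$. At $\tau=0$, all steps $s_i$ vanish on the new layer. By (4), $\psi_I(u)\ge20Lu\ge u$. Since $F_{t+1}$ is 1-Lipschitz,
$$E_{t+1}(q',0)=E_t(r)+\sum_{x\in N_{t+1}}\big(q'_xF_{t+1}(x)+m(x)\psi_I(q'_x)\big)\ge E_t(r)+\langle r,F_{t+1}\rangle .$$
As $\Phi_{t+1}=\max_\tau\min_{q'}E_{t+1}(q',\tau)$, it follows that
$$\Phi_{t+1}\ge\min_r\big\{E_t(r)+\langle r,F_{t+1}\rangle\big\}.\tag{6}$$

On $\mathcal T_t$, define $F(z)=\min_{x\in N_t}\{F_{t+1}(x)+\rho(z,x)\}$. This function is non-negative and 1-Lipschitz. It agrees with $F_{t+1}$ on $N_t$ because $\rho\ge\operatorname{dist}$. Take $f\le F$ from Lemma 2.3. Then (6) and Lemma 2.2 give
$$\Phi_{t+1}-\Phi_t\ge\langle q-\omega,f\rangle\ge(1-8\eta)\langle p_{t+1},F_{t+1}\rangle .$$
For $t=0$, the inequality between the outer terms follows directly from (6).

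It remains to bound $\Phi_T$. At a point mass, the terms $\psi_0(q_e)-\psi_0(1)q_e$ vanish. By (4), $\sum_i\psi_i(1)\le8\Lambda$ and $\psi_I(1)\le2\Lambda$. Thus (3) gives
$$\Phi_T\le E_T([\nu_T])\le\Xi(\nu_T)+10\Lambda\sum_{e\preceq\nu_T}m(e)=W(\nu_T).$$

Summing over $t$, and using (2) and $(1-8\eta)^{-1}\le1+16\eta\le2$, we get
$$\sum_{t=1}^T\langle p_t,F_t\rangle\le(1+16\eta)\,\Xi_T(\nu)+\frac{400L}{\eta}\big(D+P_T(\nu)\big).\tag{7}$$
Inequality (1) concludes the proof. ∎

**A theoretical extension: removing the step-size.** The best $\eta$ depends on the selection. Aggregating copies of FTT removes this dependence at no logarithmic cost.

**Theorem 2.5.** *There is an algorithm, knowing only $k$, $G$ and $D$, such that for every $T$ and every selection $\nu$,*
$$\operatorname{Reg}_T(\nu)\le C\Big(Q+\sqrt{Q\,\Xi_T(\nu)}\Big),\qquad Q=G\log(k+1)\big(D+P_T(\nu)\big),$$
*where $C$ is a universal constant.*

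The proof is in Appendix B. Both $\Xi_T(\nu)$ and $\operatorname{Reg}_T(\nu)$ are at most $GDT$, so the regret is always
$$\mathcal O\Big(G\sqrt{TD(D+P_T(\nu))\log(k+1)}\Big).$$
This is the rate of OT-OGD up to $\sqrt{\log(k+1)}$, and it now holds against all selections at once, of which there may be $k^T$.

**Application: an oracle that often fails.** A randomly initialised optimiser may reach the relevant minimiser only occasionally. Keeping its recent outputs as experts handles this case.

**Corollary 2.6.** *Fix $T\ge3$, the losses and a sequence $\nu$ in $\mathcal K$. Suppose that an oracle is called once per round. Conditionally on the past, it returns $\nu_t$ with probability at least $\alpha>0$, and otherwise an arbitrary point. A learner that knows $\alpha$ and $T$, and can evaluate $\ell_t$ at stored points, achieves*
$$\mathbb E\operatorname{D-Regret}_T\le2\sum_{t=1}^T\Big(\ell_t(\nu_t)-\inf_{\mathcal K}\ell_t\Big)+C\,G\big(D+P_T(\nu)\big)\Big(\frac1\alpha+\log\log T\Big).$$

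The proof is also in Appendix B.

## 3 Optimality and the Role of Randomisation

The lower bounds below hold with $G=1$ on the unit ball of $\mathbb R^d$, for $k\ge2$ and $d\ge\log_2k$. They apply even to learners that observe each loss entirely and may play anywhere in the ball.

**Theorem 3.1.** *Let $P,\Xi\ge0$ and $T\ge(1+P)\log_2k+8\Xi$. For every learner, there are losses, experts and a selection with $P_T(\nu)\le P$ and $\Xi_T(\nu)\le\Xi$ such that*
$$\mathbb E\operatorname{Reg}_T(\nu)\ge c\big(Q+\sqrt{Q\,\Xi}\big),\qquad Q=(2+P)\log(k+1),$$
*where $c>0$ is universal. When $\Xi=0$, the selection consists of global minimisers.*

Theorem 2.5 is therefore optimal in $k$, $P$ and $\Xi$ jointly. The hard instance uses fixed, well-separated experts. So allowing the experts to move, split and lose their labels costs only a constant factor.

**Theorem 3.2.** *On every metric space, there is a deterministic learner with*
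$$\operatorname{Reg}_T(\nu)\le24k\big(\Xi_T(\nu)+GD+GP_T(\nu)\big)$$
*for all selections. On the ball above, if $T\ge(k-1)(1+P)$, every deterministic learner can be forced to incur regret at least $(k-1)(2+P)/16$ against a selection of global minimisers with $P_T(\nu)\le P$.*

Both proofs are in Appendix C.

**Comparison with literature.** When movement is charged, the deterministic ratio is exponential in $k$ (Fiat et al., 1998; see also Coester and Tudose, 2026). Prediction is thus exponentially easier than chasing, both with and without randomisation.

## 4 Conclusion

We determined the minimax regret against the best path through $k$ unlabelled experts, for non-convex Lipschitz losses. Non-uniqueness of the minimisers costs a factor $\log k$ with randomisation and a factor $k$ without it. Two questions remain. *(i)* Can the $\log\log T$ term of Corollary 2.6 be removed? *(ii)* What is the optimal rate when only a few of the $k$ experts can be evaluated in each round?

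## Structure of the appendix

Appendix A proves Lemma 2.2. Appendix B contains the remaining proofs of Section 2, and Appendix C those of Section 3.

## A Proof of Lemma 2.2

### A.1 The mass of $\omega$

We claim that, at the saddle point,
$$\sum_{i=0}^I2^i\,q\{x:b_i(x)>0\}\le1.\tag{8}$$
If $\tau_t=\bar\tau_t$, all backlogs in layer $t$ vanish and (8) is clear. Otherwise, the right derivative of $E_t(q,\cdot)$ at $\tau_t$ is non-positive. By (4), this derivative satisfies
$$\sum_x\big(\psi_0(q_x)-\psi_0(1)q_x\big)+\sum_i4^i\sum_{x:\,b_i(x)>0}\psi_i(q_x)\ \ge\ -\Lambda+\Lambda\sum_i2^i\,q\{b_i>0\},$$
which proves (8).

Since $\sum_i2^ik\delta_i\le2$, the mass of $\omega$ is at most $\eta\,(2+2(1+2))=8\eta$.

### A.2 Functions controlled by the entropy

Given edge weights $w\ge0$, call $h:N_t\to\mathbb R$ *$w$-regular* if both its positive part $h_+$ and its negative part $h_-$ satisfy
$$h_\pm(x)-h_\pm(y)\le20\sum_{e\in(x\wedge y,\,x]}w(e)\qquad\text{for all }x,y\in N_t .$$
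Only the branch of $x$ appears on the right, so this is stronger than a Lipschitz condition. Let $B_i(a,b)=\psi_i(a)-\psi_i(b)-\psi_i'(b)(a-b)$.

**Lemma A.1.** *If $h$ is $w$-regular and $0\le i\le I$, then for all distributions $q,r$ on $N_t$,*
$$\langle r-q,h\rangle+\sum_ew(e)B_i(r_e,q_e)\ge-2^i\eta\sum_x(q_x+\delta_i)|h(x)| .$$

*Proof.* For each node $v$, define
$$g_\pm(v)=\min_{y\in N_t}\Big\{h_\pm(y)+20\sum_{e\in(v\wedge y,\,v]}w(e)\Big\}.$$
These functions are non-negative, and regularity gives $g_\pm=h_\pm$ on $N_t$. From $e^-$ to $e$, each expression in braces increases by $0$ or by $20w(e)$. Thus
$$c_e^\pm:=g_\pm(e)-g_\pm(e^-)\in[0,20w(e)],\qquad \sum_{e\preceq x}c_e^\pm\le h_\pm(x).$$
With $c_e=c_e^+-c_e^-$, we have $\langle r-q,h\rangle=\sum_ec_e(r_e-q_e)$.

Write $\operatorname{kl}(a,b)=a\log(a/b)-a+b$, so that
$$B_i(a,b)=\frac{20}{2^i\eta}\operatorname{kl}(a+\delta_i,b+\delta_i).$$
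For $|u|\le1$, minimising over $a>0$ gives
$$u(a-b)+\operatorname{kl}(a,b)\ge b(1-u-e^{-u})\ge-bu^2 .$$
When $w(e)>0$, apply this with $u=2^i\eta c_e/(20w(e))$, which satisfies $|u|\le2^i\eta\le1$. We get
$$c_e(r_e-q_e)+w(e)B_i(r_e,q_e)\ge-2^i\eta\,(q_e+\delta_i)(c_e^++c_e^-).$$
When $w(e)=0$, both sides vanish.

Every edge has a leaf below it, so $q_e+\delta_i\le\sum_{x\succeq e}(q_x+\delta_i)$. Summing over the edges concludes the proof. ∎

### A.3 Splitting a loss according to speed

Let $f\ge0$ be 2-Lipschitz on $\mathcal T_t$. On $N_t$, define
$$h_*=f\circ X_0,\qquad h_i=f\circ X_{i+1}-f\circ X_i\quad(0\le i<I),\qquad h_I=-\min\{f\circ X_I,\,2b_I\}.$$

**Lemma A.2.** *The function $h_*$ is $\tau$-regular, and $h_i$ is $w_i$-regular for every $0\le i\le I$.*

*Proof.* Fix $x,y\in N_t$. Let $z=x\wedge y$ and $A=\sum_{e\in(z,x]}\tau(e)$. Durations depend only on the layer, so also $A=\sum_{e\in(z,y]}\tau(e)$. By (3), both $X_i(x)$ and $X_i(y)$ lie within $4^iA$ of $X_i(z)$. Therefore
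$$|f(X_i(x))-f(X_i(y))|\le4\cdot4^iA\qquad(0\le i\le I).\tag{9}$$
Taking $i=0$ settles $h_*$. For $h_i$ there are two cases.

*Case 1: $b_i(e)>0$ for every $e\in(z,x]$.* The follower runs at full speed on this branch, so $\sum_{(z,x]}s_i=4^iA$.

If $i<I$, applying (9) to $i$ and $i+1$ gives $|h_i(x)-h_i(y)|\le20\cdot4^iA$, as required.

If $i=I$, we have
$$b_I(x)=b_I(z)+\sum_{(z,x]}m-4^IA,\qquad b_I(y)\ge b_I(z)-4^IA .$$
Together with (9), this gives
$$|h_I(x)|-|h_I(y)|\le\max\Big\{4\sum_{(z,x]}s_I,\ 2\sum_{(z,x]}m\Big\}.$$
This suffices because $h_I\le0$.

*Case 2: $b_i$ vanishes at some node of $(z,x]$.* Let $v$ be the last such node. Then $s_i(e)=4^i\tau(e)$ on $(v,x]$.

If $i<I$, followers $i$ and $i+1$ are both at $v$ in the layer of $v$. Afterwards each moves towards $x$ by at most $4\sum_{(v,x]}s_i$. Hence $|h_i(x)|\le8\sum_{(v,x]}s_i$.

If $i=I$, then $|h_I(x)|\le2b_I(x)\le2\sum_{(v,x]}m$.

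In both situations $|h_i(x)|\le20\sum_{(z,x]}w_i$. This suffices because the positive and negative parts at $y$ are non-negative. ∎

### A.4 End of the proof

The distribution $q$ minimises the differentiable convex function $E_t$ over the simplex. Therefore
$$E_t(r)-\Phi_t\ge\sum_e\tau(e)B_0(r_e,q_e)+\sum_{i=0}^I\sum_ew_i(e)B_i(r_e,q_e).$$

Let
$$\hat f=h_*+\sum_{i=0}^Ih_i=(f\circ X_I-2b_I)_+ .$$
On $N_t$ we have $0\le\hat f\le f$, and $\hat f=f$ wherever $b_I=0$. By Lemma A.2, we may apply Lemma A.1 to each summand of $\hat f$, pairing it with its own divergence term. This gives
$$\begin{aligned}E_t(r)+\langle r,f\rangle-\Phi_t\ \ge\ &\langle q,f\rangle-\sum_{x:\,b_I(x)>0}q_xf(x)-\eta\sum_x(q_x+\delta_0)f(X_0(x))\\&-\sum_{i=0}^I2^i\eta\sum_x(q_x+\delta_i)|h_i(x)| .\end{aligned}$$

Now $h_i(x)=0$ when $b_i(x)=0$. Moreover, $|h_i|\le f\circ X_i+f\circ X_{i+1}$ for $i<I$, and $|h_I|\le f\circ X_I$. Since $2^I\eta=1$, the atoms $[X_{I+1}(x)]=[x]$ in (5) cover the first subtracted sum. The subtracted terms therefore total at most $\langle\omega,f\rangle$. ∎

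## B Remaining proofs of Section 2

### B.1 Proof of Theorem 2.5

We combine a doubling trick with a non-uniform prior on step-sizes, the latter following Zhang et al. (2018). We use the standard guarantee for exponential weights with prior $\mu_1$, rate $\beta$ and losses $l_{t,j}\ge0$: its regret against index $j$ is at most
$$\frac{\log(1/\mu_{1,j})}{\beta}+\frac\beta2\sum_t\sum_{j'}\mu_{t,j'}\,l_{t,j'}^2 .$$

In epoch $n=0,1,\dots$, start fresh copies $j=0,\dots,n$ of FTT with $\eta=2^{-j-4}$. Mix their distributions $p_t^j$ by exponential weights, with prior proportional to $2^j$, rate $2^{-n}/D$ and losses $\langle p_t^j,F_t\rangle\in[0,D]$. End the epoch as soon as its cumulative loss $H_n=\sum\langle p_t,F_t\rangle$ reaches $4^nD$. In particular, $H_n\le2\cdot4^nD$.

Within the epoch, the regret against copy $j$ is at most
$$2^nD(n-j+1)+2^{-n-1}H_n\le2^nD(n-j+2)\le2\cdot4^nD\,2^{-j}.$$

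Let $\Xi^{(n)}$ be the part of $\Xi_T(\nu)$ incurred in the epoch. We claim that $H_n-\Xi^{(n)}\le C_12^n\sqrt{DQ}$ for a universal constant $C_1$. We may assume $\Xi^{(n)}\le H_n$. Then (7) gives, for every $j\le n$,
$$H_n-\Xi^{(n)}\le4\cdot4^nD\,2^{-j}+6400\cdot2^jQ .$$
Put $a=2^n\sqrt{D/(2Q)}$, so that $a\le2^n$. If $a\ge1$, choose $j$ with $a/2<2^j\le a$. If $a<1$, use $H_n\le2\cdot4^nD\le2^{n+1}\sqrt{2DQ}$. The claim follows in both cases.

Let $H=\sum_nH_n$, and let $n^*$ be the last epoch. Then $4^{n^*}D\le4H+D$. Summing the claim over the epochs gives
$$H-\Xi_T(\nu)\le2C_1\sqrt{Q(4H+D)} .$$
Solving this quadratic inequality, with $D\le2Q$, yields $H-\Xi_T(\nu)\le C(Q+\sqrt{Q\,\Xi_T(\nu)})$. We conclude by (1). ∎

### B.2 Proof of Corollary 2.6

Let $n=\lceil\alpha^{-1}\log T\rceil$. Run FTT with $\eta=1/16$ and $k=n+1$, where $N_t$ consists of $\nu_0$ and the last $n$ outputs of the oracle.

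Call round $s$ a success if the oracle returns $\nu_s$. Call round $t$ empty if there is no success in $(t-n,t]$. Define a selection by $\tilde\nu_t=\nu_0$ if $t$ is empty, and otherwise $\tilde\nu_t=\nu_s$ for the latest success $s\le t$.

The expected number of empty rounds $t>n$ is at most $T(1-\alpha)^n\le1$. Outside the empty rounds, $\tilde\nu$ visits a subsequence of $\nu$ in order. Hence
$$\mathbb EP_T(\tilde\nu)\le P_T(\nu)+3D .$$

The expected number of all empty rounds is at most $1+\sum_{t\ge1}(1-\alpha)^t=1/\alpha$. In a non-empty round $t$, the triangle inequality bounds $\operatorname{dist}(\tilde\nu_t,\nu_t)$ by the sum of $\operatorname{dist}(\nu_{s-1},\nu_s)$ over those $s\le t$ for which $[s,t]$ contains no success. That event has probability at most $(1-\alpha)^{t-s+1}$. Therefore
$$\mathbb E\sum_t\operatorname{dist}(\tilde\nu_t,\nu_t)\le\big(D+P_T(\nu)\big)/\alpha .$$

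Apply Theorem 2.4 to $\tilde\nu$ and take expectations. The Lipschitz property and $\log(n+2)=\mathcal O(1/\alpha+\log\log T)$ give the result. ∎

## C Proofs of Section 3

By a volume comparison, the unit ball contains $2^d\ge k$ points at mutual distance at least $1/2$. Given a set $Z$ of such points and a non-empty $U\subseteq Z$, let
$$\ell^U(x)=\min\{1/4,\ \operatorname{dist}(x,U)\}.$$
If $z$ is a point of $Z$ nearest to $x$, then all other points of $Z$ are at distance at least $1/4$ from $x$. Hence
$$\ell^U(x)\ge\tfrac14\mathbf 1\{z\notin U\}=\ell^U(z).\tag{10}$$
In both lower bounds we take $N_t=Z$ and use $M=\lfloor P/2\rfloor+1\ge(2+P)/4$ phases. A selection that is constant in each phase has path length at most $P$. Any remaining rounds have zero loss.

### C.1 Proof of Theorem 3.1

We adapt the block construction of Ben-David et al. (2009). Let $J=\lfloor\log_2k\rfloor$ and index $Z$ by $\{0,1\}^J$. Each phase consists of $J$ blocks of odd length
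$$n=1+2\lfloor4\Xi/(MJ)\rfloor\ \ge\ \max\{1,\ 4\Xi/(MJ)\}.$$
This uses at most $MJ+8\Xi\le T$ rounds.

In each round of block $j$, draw a fresh fair bit and use the loss $\ell^U$, where $U$ consists of the points whose $j$-th index equals that bit. By (10), any learner loses at least $1/8$ per round in expectation.

In each phase, select the point indexed by the majority bits of the $J$ blocks. Its loss in a block is $(n-|Y|)/8$, where $Y$ is a sum of $n$ independent signs. Since $|Y|\ge1$, we always have $\Xi_T(\nu)\le MJ(n-1)/8\le\Xi$.

Khintchine's inequality gives $\mathbb E|Y|\ge\sqrt{n/2}$. The expected regret is therefore at least
$$\frac{MJ}{8}\sqrt{\frac n2}\ \ge\ \frac1{8\sqrt2}\max\big\{MJ,\ 2\sqrt{MJ\,\Xi}\big\}.$$
Some realisation of the bits attains this bound, and $MJ$ is at least a universal constant times $Q$. ∎

### C.2 Proof of Theorem 3.2

**Lower bound.** Take $|Z|=k$ and phases of $k-1$ rounds. Start each phase with $U=Z$. In each round, find a point of $Z$ nearest to the learner's prediction, remove it from $U$ if it is still there, and use the loss $\ell^U$. By (10), the learner loses $1/4$ in every round. At least one point survives the phase, and it has zero loss throughout. The regret is thus $M(k-1)/4$.

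**Upper bound.** Build the tree of Section 2.1 with $\lambda=1$. Give each edge $e$ of layer $s$ the weight $w(e)=m(e)+F_s(e)$, and redefine
$$\psi(u)=\int_0^u\big(1+\min\{1,kv\}\big)\,dv,\qquad E_t(q)=\sum_ew(e)\psi(q_e),\qquad\Phi_t=\min_qE_t(q).$$
Since $u\le\psi(u)\le2u$, inequality (6) still holds, and $\Phi_T\le2W(\nu_T)$.

Let $q$ minimise $E_t$. At round $t+1$, play a leaf $y$ with $q_y\ge1/k$. Write $F=F_{t+1}$, and let $B$ be the Bregman divergence of $\psi$.

By optimality, $\beta_x=\partial_xE_t(q)-\partial_yE_t(q)$ is non-negative and vanishes on the support of $q$. So for every distribution $r$,
$$E_t(r)-\Phi_t=\langle r,\beta\rangle+\sum_ew(e)B(r_e,q_e).$$

Let $a_x=\sum_{e\in(x\wedge y,\,y]}w(e)$. As $1\le\psi'\le2$, we have $\beta_x\ge\sum_{e\in(x\wedge y,\,x]}w(e)-2a_x$. Since $F$ is 1-Lipschitz, it follows that
$$F(y)\le F(x)+\beta_x+3a_x .\tag{11}$$

Choose a measure $r'\le r$ of mass $1/(2k)$, taking first the leaves $x$ for which $x\wedge y$ is deepest. For $e\preceq y$, the mass of $r'$ not below $e$ is then $(\frac1{2k}-r_e)_+$. This is at most $2B(r_e,q_e)$, because $\psi'(q_e)=2$ while $\psi'\le3/2$ on $[0,\frac1{2k}]$.

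Integrating (11) against $r'$ gives
$$\frac{F(y)}{2k}\le\langle r,F\rangle+\langle r,\beta\rangle+6\sum_ew(e)B(r_e,q_e)\le6\big(E_t(r)+\langle r,F\rangle-\Phi_t\big).$$
By (6), $F_{t+1}(y)\le12k(\Phi_{t+1}-\Phi_t)$. Summing over $t$ and using (2) and (1) concludes the proof. ∎
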